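# Speed Limits for Maneuver Automata on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maneuver automaton steers a robot through a gridded workspace using a fixed library of single-box feedback motion primitives. We ask how much time is lost by using only $K$ primitives, for a double integrator with bounded acceleration on a grid of side $L$. In the plane, for $K$ above a constant, the best achievable worst-case ratio to the optimal time is $\Theta(1+\sqrt L/K^{3/10})$. A bounded ratio therefore requires, and is achieved by, order $L^{5/3}$ primitives. If the optimal motion must keep a clearance $\delta\le 1/4$ from obstacles, then $K^{3/10}$ is replaced by $\max\{K^{3/10},\delta^{1/6}K^{1/3}\}$. In dimension $p\ge3$ it is replaced by $K^{1/(p+1)}$ for each fixed positive clearance, while without clearance we prove only a lower bound. Automata built by parallel composition have ratio $\Omega(\sqrt L)$ whatever their size. The lower bounds allow arbitrary invariants and non-determinism. The automata that match them have invariants with empty interior, so they show that the bounds are sharp but are not robust designs.

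## I. Introduction

This paper studies how fast a robot can cross a gridded workspace when its motion is assembled from a fixed number of motion primitives. We work in the framework of Vukosavljev, Kroeze, Schoellig, and Broucke [1]. There, a primitive is a feedback law on one box, a *maneuver automaton* (MA) lists which primitives may follow one another, and a policy chooses the next primitive each time a face is crossed. The automaton is designed once and serves every obstacle map.

The framework guarantees safety and arrival. Its authors observe that it is conservative and that the set of primitives can be enriched, but they do not quantify the loss. Their double integrator design needs time of order $L$ for a corridor of $L$ boxes, where time of order $\sqrt L$ is physically possible. We determine how much of this gap a larger automaton can close.

The answer is a product of two counts. First, stopping from speed $v$ takes order $v^2$ boxes. The policy knows the velocity only through the name of the current primitive, so the automaton must contain a countdown of this length. Second, the corners of a narrow planar corridor fix the direction of any safe motion at speed $v$ to within $O(v^{-4/3})$, so order $v^{4/3}$ directions need separate countdowns. This gives order $v^{10/3}$ primitives. The harder part is to show that this many suffice for all maps at once, including those in which the optimal motion passes arbitrarily close to obstacles.

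We make three contributions. First, we prove a speed limit for every MA with $K$ primitives, in every dimension $p\ge 2$. Second, we construct automata that match the resulting bound up to a constant factor, in the plane uniformly in the clearance, and in higher dimensions for each fixed positive clearance. Third, we show that the parallel composition of [1] imposes a constant speed limit on diagonal motion. Consequently the Hold, Forward, Backward design of [1] is already optimal among composed designs, up to a constant factor in the worst case.

Section II reviews related work, Section III defines the problem, and Section IV states the main results. The lower bound is proved in Section V, and composition is treated in Section VI. Section VII gives the construction, with its two longer proofs in the appendix. Section VIII concludes.

***Notation.*** We write $|\cdot|$ for the maximum norm, and all distances refer to it. The distance from $z$ to the nearest integer vector is $\|z\|$, and $\#S$ is the cardinality of $S$. Constants in $O(\cdot)$ depend only on the dimension unless we say otherwise.

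## II. Related Literature

### A. Motion Primitives

Maneuver automata were introduced by Frazzoli, Dahleh, and Feron [3]. The gridded feedback version and its parallel composition are due to [1], and a hierarchical extension is given in [2]. These works address correctness.

The size of a library has been studied for lattice planners [4]. The closest question to ours is that of Botros and Smith [5]. They seek a smallest set of primitives that preserves the costs in a given lattice up to a given factor, and they prove this problem NP-complete. We fix no state lattice, require the guarantee in every obstacle map, and find the order of growth of the minimum. We know of no earlier lower bound of this kind.

### B. Kinodynamic Planning and Symbolic Control

Donald, Xavier, Canny, and Reif [6] approximate time-optimal motions that have a safety margin by searching a lattice of positions and velocities. Grid-based near-optimal planning and acceleration-constrained lattice models remain active subjects [7], [8]. The idea of tracking a reference motion by a discretized one, which we use in Section VII, comes from [6]. We accept a constant factor in time, and in exchange we obtain the optimal library size and, in the plane, need no margin.

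Finite abstractions give approximately optimal controllers [9], [10]. Delimpaltadakis and Gleizer [11] bound from below the size of an abstraction of an autonomous system in terms of its average accuracy. Our bounds concern closed-loop performance, and the designer is free to choose the feedbacks.

### C. Digital Geometry

Lattice points on an arc of curvature at most $1/R$ are collinear when its length is a small multiple of $R^{1/3}$. This observation goes back to Jarník [12], and the same scale appears in the study of straight pieces of digitized curves [13]. Lemma VII.1 is a version of it. The proof applies Helly's theorem to lines that stab vertical segments, as in [14]. There are order $n^3$ digital segments of length $n$ [15], which is a factor $n$ too many for our purpose. We remove this factor by letting each line determine where it is joined to the next.

## III. Problem Statement

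Consider the double integrator
$$\ddot y=u,\qquad y\in\mathbb R^p,\quad |u|\le1,\quad p\ge2, \tag{1}$$
with state $x=(y,\dot y)$. The boxes are $Y_l=l+Y^*$, where $Y^*=[0,1]^p$ and $l\in\mathbb Z^p$. We say that $Y_l$ is in *column* $l_1$. Cubes of side $d$ with input bound $u^*$ reduce to this case, with $\sqrt{du^*}$ as the unit of speed.

The next definition restates the MA of [1, Sec. IV-B] and its standing assumptions, with the input bound added.

**Definition III.1.** An MA has a finite set $M$ of primitives and a set of edges $(m,\sigma,m')$ with labels $\sigma\in\{-1,0,1\}^p\setminus\{0\}$. Let $\Sigma(m)$ be the set of labels on the edges leaving $m$. Each $m$ has a bounded invariant $I(m)\subset Y^*\times\mathbb R^p$ and a globally Lipschitz feedback $u_m$ with $|u_m|\le1$ on $I(m)$. The following must hold.

1. Each $\sigma\in\Sigma(m)$ has a non-empty guard $G(m,\sigma)\subset I(m)$ whose positions lie in $Y^*\cap Y_\sigma$. The guards of $m$ are disjoint.
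2. For each edge $(m,\sigma,m')$, the reset $(y,\dot y)\mapsto(y-\sigma,\dot y)$ maps $G(m,\sigma)$ into $I(m')$, and the image misses the guards of $m'$.
3. If $\Sigma(m)=\emptyset$, then $I(m)$ is forward invariant. Otherwise every trajectory starting in $I(m)$ reaches a guard of $m$ in finite time without leaving $I(m)$. ◁

A *task of size $L$* consists of a set $F\subset\{0,\dots,L-1\}^p$ of free boxes and distinct start and goal boxes $l_s,l_g\in F$. Let $\mathcal P$ be the union of the free boxes.

**Definition III.2.** A *solution* of a task by an MA is a set $W\subset F\times M$ together with a policy. For every $(l,m)\in W$ and every $\sigma\in\Sigma(m)$, the policy selects a successor $(l+\sigma,m')\in W$ such that $(m,\sigma,m')$ is an edge. We require the following.

1. Every chain of successors is finite.
2. If $(l,m)\in W$ and $\Sigma(m)=\emptyset$, then $l=l_g$.
3. There is a designated pair $(l_s,m_s)\in W$ such that $I(m_s)$ contains the state of rest at the center of $Y^*$.

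The *duration* is the time of the last transition in the execution from that initial state. The solution *uses* $m$ if $(l,m)\in W$ for some $l$. ◁

This is the notion of correctness in [1, Sec. V]. Concatenating trajectories as in that section gives the following safety property.

> **(S)** If a solution uses $m$, then every velocity occurring in $I(m)$ is the initial velocity of a trajectory of (1) that stays in $\mathcal P$ for all $t\ge0$.

For $\delta\in[0,1/4]$, let $\mathcal P_\delta$ be the set of points at distance greater than $\delta$ from the complement of $\mathcal P$. Thus $\mathcal P_0$ is the interior of $\mathcal P$. Let $T_\delta$ be the infimum of the durations of rest-to-rest trajectories of (1) in $\mathcal P_\delta$ between the centers of the start and goal boxes. The clearance is imposed only on this reference motion.

Let $T_{\mathcal H}$ be the least duration of a solution by the MA $\mathcal H$, or $\infty$ if there is none. The *slowdown* of $\mathcal H$ is
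$$\rho(\mathcal H;L,\delta)=\sup T_{\mathcal H}/T_\delta ,$$
taken over all tasks of size $L$ with $T_\delta<\infty$.

**Problem III.1.** Determine $\rho_p(K,L,\delta)$, the infimum of the slowdown over all MAs with at most $K$ primitives.

We will use one elementary fact repeatedly.

**Lemma III.1.** If a curve of length $s$ lies in $\mathcal P_\delta$, then the boxes within distance $\delta$ of it are free, number $O(1+s)$, and are connected through shared facets.

*Proof.* The set $Z$ of points within $\delta$ of the curve is interior to $\mathcal P$, so every box meeting $Z$ is free. Each piece of the curve of length one contributes $O(1)$ boxes. The boxes containing any one point are connected through facets. Hence two or more components would split the connected set $Z$ into disjoint closed sets. ∎

## IV. Main Results

Define the speed
$$V=V_p(K,\delta)=\max\Big\{K^{3/(4p+2)},\ \big(K\delta^{(p-1)/2}\big)^{1/(p+1)}\Big\}.$$

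**Theorem IV.1.** Let $p\ge2$, $L\ge2$, and $\delta\in[0,1/4]$, and let $\mathcal H$ be an MA with at most $K$ primitives. There is a task of size $L$ with $T_\delta\le4\sqrt L$ in which every solution by $\mathcal H$ keeps $|\dot y_1|\le176V$. Moreover, for an absolute constant $c>0$,
$$\rho(\mathcal H;L,\delta)\ge c\,\big(1+\sqrt L/V\big).$$

**Theorem IV.2.** Let $\delta\in[0,1/4]$, and suppose that $p=2$ or $\delta>0$. For every $K\ge K_0$ there is an MA $\mathcal H$ with at most $K$ primitives such that, for all $L\ge2$,
$$\rho(\mathcal H;L,\delta)\le C\,\big(1+\sqrt L/V\big).$$
For $p=2$ the constants $K_0$ and $C$ are absolute. For $p\ge3$ they depend on $p$ and $\delta$.

**Corollary IV.1.** For $K\ge K_0$ and $L\ge 2$, uniformly in $\delta\in[0,1/4]$,
$$\rho_2(K,L,\delta)=\Theta\left(1+\frac{\sqrt L}{\max\{K^{3/10},\ \delta^{1/6}K^{1/3}\}}\right).$$
For fixed $p\ge2$ and fixed $\delta\in(0,1/4]$, we have $\rho_p(K,L,\delta)=\Theta(1+\sqrt L/K^{1/(p+1)})$.

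In particular, fix a sufficiently large constant bound on the slowdown. The least number of primitives that achieves it is $\Theta(L^{5/3})$ in the plane without clearance, and $\Theta(L^{(p+1)/2})$ with fixed clearance. In the plane, a clearance below $K^{-1/5}$ changes the best slowdown by at most a constant factor.

Theorem IV.1 follows from one lemma on braking and one on directions. For Theorem IV.2 we first build a small set of curves that can follow any gently curved path, and then turn these curves into an automaton.

## V. Braking and Direction

For a primitive $m$, let $e(m)$ be the supremum of $\dot y_1^2$ over $I(m)$.

**Lemma V.1.** Let $a\ge0$. If a solution uses a primitive with $e>a$, then it uses one with $a<e\le a+2$.

*Proof.* While $\dot y_1\ne0$ we have $d(\dot y_1^2)/dy_1=2u_1$. Hence a trajectory that starts with $\dot y_1^2>2$ leaves its box in finite time, and until then $\dot y_1^2$ decreases by at most 2.

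Let $(l,m)\in W$ with $e(m)>a+2$, and pick a state of $I(m)$ with $\dot y_1^2>a+2$. By Definition III.1(3), its trajectory reaches a guard, and there $\dot y_1^2>a$. By Definition III.1(2), the corresponding successor has $e>a$. We can repeat this step as long as $e>a+2$, and chains of successors are finite. ∎

Next we define the tasks. Let $\alpha=(\alpha_2,\dots,\alpha_p)\in[0,1]^{p-1}$ and $\eta\in(0,1/4]$, and put $\lambda_i(s)=\frac12+\alpha_i(s-\frac12)$. The *corridor* $(\alpha,\eta)$ has as free boxes those within distance $\eta$ of the segment
$$\{(s,\lambda_2(s),\dots,\lambda_p(s)):\ \tfrac12\le s\le L-\tfrac12\}.$$
The start box is $Y^*$, and the goal box is a box containing the far end of the segment.

One can traverse the segment from rest to rest in time $2\sqrt{L-1}$, and then go straight to the center of the goal box in time at most $\sqrt2$. On the second leg no coordinate approaches $\mathbb Z$, so no new box comes within distance $\eta$. Therefore
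$$T_\delta\le4\sqrt L\qquad\text{for }\delta\le\eta. \tag{2}$$

Let $N=\lceil1/\eta\rceil$. Call $\alpha$ *good* if $\|q\alpha_i\|>1/N$ for all $i$ and all integers $1\le q\le N/4$. Each $q$ excludes a set of measure $2/N$ in each coordinate, so the good slopes have measure at least $2^{1-p}$.

**Lemma V.2.** Let $\alpha$ be good and let $v\ge8\eta^{-3/2}$. If a trajectory of (1) stays in the corridor $(\alpha,\eta)$ for all $t\ge0$ and $|\dot y_1(0)|\ge v$, then
$$\left|\frac{\dot y_i(0)}{\dot y_1(0)}-\alpha_i\right|\le\frac{22\sqrt\eta}{v},\qquad i=2,\dots,p.$$

*Proof.* Fix $i$ and put $h=y_i-\lambda_i(y_1)$, so that $|\ddot h|\le2$.

Suppose $y_1$ crosses an integer $k$ with non-zero velocity. At that moment $y$ lies in a free box of column $k-1$ and in a free box of column $k$. Every free box contains a point $z$ with $|z_i-\lambda_i(z_1)|\le2\eta$, and $\lambda_i$ is non-decreasing. The two boxes therefore give
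$$\lceil\lambda_i(k)-2\eta\rceil-1\ \le\ y_i\ \le\ \lfloor\lambda_i(k)+2\eta\rfloor+1. \tag{3}$$

By Dirichlet's approximation theorem there are coprime $a,q$ with $1\le q\le N$ and $|q\alpha_i-a|\le1/N$. Since $\alpha$ is good, $q>N/4$. For $0\le j<q$, the number $j\alpha_i$ is within $1/N$ of $ja/q$, and the numbers $ja/q$ run through all multiples of $1/q$ modulo 1. So, as $k$ runs through any $N$ consecutive integers, $\lambda_i(k)$ meets every open interval of length $6/N\le6\eta$ modulo 1.

If $\lambda_i(k)+2\eta$ lies strictly below an integer by less than $6\eta$, then (3) gives $h\le8\eta$ at the crossing. Symmetrically, another of these $N$ crossings has $h\ge-8\eta$.

Put $\tau=\sqrt\eta$. On $[0,3\tau]$ we have $|\dot y_1|\ge v/2$, so in time $\tau$ the coordinate $y_1$ moves by at least $4/\eta>N$. There are thus times $t_1\in(0,\tau)$ and $t_2\in(2\tau,3\tau)$ with $h(t_1)\ge-8\eta$ and $h(t_2)\le8\eta$. By the mean value theorem, $\dot h\le16\tau$ somewhere in $[0,3\tau]$, and so $\dot h(0)\le22\tau$. In the same way $\dot h(0)\ge-22\tau$. Dividing by $|\dot y_1(0)|$ gives the claim. ∎

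*Proof of Theorem IV.1.* Let
$$\eta=\max\{\delta,\ \tfrac14K^{-1/(2p+1)}\},\qquad v=88V.$$
Then $K\eta^{(p-1)/2}\le V^{p+1}$ and $8\eta^{-3/2}\le64V\le v$.

For each primitive with $e(m)>v^2$, fix a state in $I(m)$ with $|\dot y_1|>v$. Let $Q_m\subset\mathbb R^{p-1}$ be the closed cube of side $44\sqrt\eta/v$ centered at $(\dot y_2,\dots,\dot y_p)/\dot y_1$. By (S) and Lemma V.2, if $\alpha$ is good and a solution of the corridor $(\alpha,\eta)$ uses $m$, then $\alpha\in Q_m$.

Suppose that for every good $\alpha$, some solution uses a primitive with $e>4v^2$. Apply Lemma V.1 with $a=v^2+2j$ for all integers $0\le j\le3v^2/2$. It shows that this solution uses at least $v^2$ distinct primitives with $e>v^2$. So every good $\alpha$ lies in $Q_m$ for at least $v^2$ primitives $m$. Integrating over $\alpha$ gives
$$v^2\,2^{1-p}\le K\,(44\sqrt\eta/v)^{p-1}.$$
Hence $v^{p+1}\le88^{p-1}V^{p+1}$, which contradicts $v=88V$.

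Thus in some corridor every solution keeps $|\dot y_1|\le2v=176V$. The coordinate $y_1$ starts at rest and must advance by $L-3/2\ge L/4$. Therefore $T_{\mathcal H}\ge\max\{L/(8v),\sqrt{L/2}\}$, and (2) completes the proof. ∎

**Remark V.1.** The proof of the bound $|\dot y_1|\le176V$ uses only that $\dot y$ is a continuous function of the state and that $|\ddot y|\le1$ under every primitive. The speed limit therefore holds for any translationally invariant system with these properties. After scaling, this includes a rigid-body quadrocopter model with bounded thrust.

## VI. Parallel Composition of Motion Primitives

Split the coordinates into two non-empty groups, with $y_1$ in the first and $y_p$ in the second. Let $\mathcal H^1$ and $\mathcal H^2$ be MAs for the two groups, where Definition III.1 is also used in dimension one.

The composition $\mathcal H^1\|\mathcal H^2$ of [1, Sec. VI] has primitives $(m^1,m^2)$ with invariants $I(m^1)\times I(m^2)$. We need one further property of it. For every $\sigma^1\in\Sigma(m^1)$, the label $(\sigma^1,0)$ belongs to $\Sigma(m^1,m^2)$, and every edge with this label changes $m^1$ along an edge of $\mathcal H^1$ labelled $\sigma^1$. A policy must therefore be prepared for any number of crossings by one subsystem before the other makes a single crossing.

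**Theorem VI.1.** Let $p\ge2$, $L\ge2$, and $\delta\in[0,1/4]$. Every parallel composition satisfies
$$\rho(\mathcal H^1\|\mathcal H^2;L,\delta)\ge\sqrt L/40.$$
The $p$-fold composition of the Hold, Forward, Backward automaton of [1, Sec. VII], scaled to respect the input bound, has slowdown $O(\sqrt L)$.

*Proof.* Take the corridor with $\alpha=(1,\dots,1)$ and $\eta=1/4$. Its free boxes satisfy $|l_1-l_p|\le1$. Consider a solution, a pair $(l,(m^1,m^2))\in W$, and a state $x^1\in I(m^1)$.

Run the first subsystem alone from $x^1$. Whenever it reaches a guard with label $\sigma^1$, present the label $(\sigma^1,0)$ to the policy and continue with the first component of the successor. This generates a chain in $W$, which must be finite. We thus obtain a trajectory of the first subsystem for all $t\ge0$.

The index $l_p$ never changes along the chain, so $y_1$ stays in an interval of length 3. Since $|\ddot y_1|\le1$, the state $x^1$ has $\dot y_1^2\le6$. Every solution therefore takes time at least $L/(4\sqrt6)$, and (2) gives the lower bound.

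For the upper bound, take $d=1$ and $u_2^*=1/3$ in [1, Sec. VII], so that all three feedbacks respect the input bound on their invariants. A reference trajectory of duration $T$ has speed at most $\sqrt{2L}$, because it stops inside the grid. By Lemma III.1, a shortest path of facet-adjacent free boxes from start to goal has $O(T\sqrt L)$ steps.

Execute each step with Forward or Backward in one coordinate and Hold in the others. A shortest path never reverses its previous step, so the required edges exist. Under Forward or Backward the velocity converges exponentially to a non-zero constant, so each step takes time $O(1)$. ∎

## VII. Motion Primitives that Attain the Limit

The construction separates the shape of a path from the speed at which it is followed. Fix $\delta\in[0,1/4]$.

For $\ell\ge1$, an *$\ell$-arc* is a $C^1$ function $f:[a,b]\to\mathbb R^{p-1}$ such that $b-a\le\ell$, $|f'|\le2$, and $f'$ has Lipschitz constant at most $1/\ell$.

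A function $\tilde f$ on $[a',b']\subset[a+1,b-1]$ *shadows* $f$ if the following holds. For every $s\in[a',b']$ and every integer $k$ with $k\le s\le k+1$, the point $(s,\tilde f(s))$ lies in a box of column $k$ that is within distance $\delta$ of the graph of $f$. If that graph lies in $\mathcal P_\delta$, these boxes are free by Lemma III.1.

**Definition VII.1.** A *rail set* at scale $\ell$ with constant $A\ge1$ is a finite set of polynomial maps $g:[0,b_g]\to\mathbb R^{p-1}$ of degree at most 4, called rails, with the following properties.

1. The lengths $b_g$ are integers in $[n,2n]$ for a common integer $1\le n\le\sqrt\ell$. Moreover $|g'|\le A$ and $|g''|\le A/\ell$.
2. Every $\ell$-arc with $b-a>A\sqrt\ell$ is shadowed by a $C^1$ function on an interval $[a',b']$ with $a'-a\le A\sqrt\ell$ and $b-b'\le A\sqrt\ell$. The graph of this function is a concatenation of at least two $\mathbb Z^p$-translates of graphs of rails. ◁

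The empty set is a rail set when $\ell\le A^2$.

In the plane, call an affine function $\lambda$ *compatible* with $f$ on an interval if $\lfloor f(k)\rfloor\le\lambda(k)\le\lceil f(k)\rceil$ for every integer $k$ in that interval. The next lemma takes the place of a safety margin.

**Lemma VII.1.** Let $n\ge1$ be an integer and let $J$ be an interval of length $4n$ with integer endpoints. Let $f:J\to\mathbb R$ have a derivative with Lipschitz constant at most $1/(16n^3)$. Then some affine function compatible with $f$ on $J$ is within $1/n$ of $f$ on $J$.

*Proof.* For each integer $k\in J$, let
$$X_k=\big[\lfloor f(k)\rfloor,\lceil f(k)\rceil\big]\cap\big[f(k)-\tfrac1{2n},\,f(k)+\tfrac1{2n}\big].$$
We seek $\lambda$ with $\lambda(k)\in X_k$ for all $k$. These are convex conditions on two coefficients, so by Helly's theorem it suffices to satisfy any three of them.

Let $k_1<k_2<k_3$, with $k_2=\theta k_1+(1-\theta)k_3$. The standard bound on the distance to a chord gives
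$$|\theta f(k_1)+(1-\theta)f(k_3)-f(k_2)|\le\frac{\theta(1-\theta)}{2n}. \tag{4}$$
Suppose that the three conditions are inconsistent. After replacing $f$ by $-f$ if necessary,
$$\Gamma=\theta\min X_{k_1}+(1-\theta)\min X_{k_3}-\max X_{k_2}>0.$$

If one of these three endpoints were at distance $1/(2n)$ from the corresponding value of $f$, then (4) would give $\Gamma\le0$, because each weight is at least $\theta(1-\theta)$. So all three endpoints are integers. Then $\Gamma$ is a positive multiple of $1/(k_3-k_1)$, and so $\Gamma\ge1/(4n)$. But (4) gives $\Gamma\le1/(8n)$, a contradiction.

Between consecutive integers, the error grows by at most $1/(128n^3)\le 1/(2n)$. ∎

The next two lemmas are proved in the appendix.

**Lemma VII.2.** Let $n$ and $1/\varepsilon$ be positive integers with $n\varepsilon^{p-1}\ge1$, and let $16n^2/\varepsilon\le\ell\le128n^2/\varepsilon$. Suppose that either

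- (a) $4\varepsilon\le\delta$, or
- (b) $p=2$ and $\varepsilon=1/n$.

Then there is a rail set at scale $\ell$ with constant $2^{14}$ and $O((n/\varepsilon)^{p-1})$ rails.

**Lemma VII.3.** Let $\Lambda\ge1$. Suppose that for each $\ell\in\{1,2,4,\dots\}$ with $\ell\le\Lambda$ there is a rail set $\mathcal R_\ell$ with constant $A$. Then there is an MA with $O(1+\sum_\ell\ell\,\#\mathcal R_\ell)$ primitives whose slowdown is $O(1+\sqrt{L/\Lambda})$ for every $L$. The constants depend only on $p$ and $A$.

*Proof of Theorem IV.2.* If $\delta>0$, put $\varepsilon_0=1/\lceil4/\delta\rceil$. For $\ell\ge16\varepsilon_0^{1-2p}$, Lemma VII.2(a) applies with $\varepsilon=\varepsilon_0$ and $n=\lfloor\sqrt{\varepsilon_0\ell}/4\rfloor$. It gives $O((\ell/\delta)^{(p-1)/2})$ rails.

For $p\ge3$, use the empty rail set at the smaller scales, with $A$ depending on $p$ and $\delta$. Lemma VII.3 then gives $O(\Lambda^{(p+1)/2})$ primitives, with a constant depending on $p$ and $\delta$.

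For $p=2$ and $\ell\ge16$, Lemma VII.2(b) applies with $n=\lfloor(\ell/16)^{1/3}\rfloor$ and gives $O(\ell^{2/3})$ rails. If $\delta>0$ and $\ell<16\varepsilon_0^{-3}$, this is also $O(\sqrt{\ell/\delta})$. Use the smaller of the available rail sets at each scale, and the empty set for $\ell<16$. Lemma VII.3 gives
$$O\big(\min\{\Lambda^{5/3},\ \Lambda^{3/2}\delta^{-1/2}\}\big)$$
primitives with an absolute constant. The second term is omitted when $\delta=0$.

In both cases take $\Lambda=c_0V^2$. For $c_0$ small enough there are at most $K$ primitives, and for $K_0$ large enough we have $\Lambda\ge1$. ∎

## VIII. Conclusion

For the double integrator with bounded acceleration, we have found the worst-case cost in time of a finite maneuver automaton, up to constant factors. The result covers the plane at every clearance up to $1/4$, and higher dimensions at fixed positive clearance. The design of [1] can be improved by an unbounded factor, but not by parallel composition, and only at a polynomial price in the number of primitives.

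As in [1], a primitive occupies one box, so a maneuver that sweeps many boxes is counted once per box. Our constants are large and have not been optimized.

Two questions remain open. For $p\ge3$ and $\delta=0$, Theorem IV.1 shows that a bounded slowdown needs $\Omega(L^{(2p+1)/3})$ primitives, and we do not claim that this is sharp. Also, the invariants of our moving primitives are curves. Definition III.1 permits this, but such primitives tolerate no disturbance. We do not know whether the same counts can be attained with invariants that have interior.

## Appendix

### Proof of Lemma VII.2

We call an affine map $\mathbb R\to\mathbb R^{p-1}$ a line.

**Step 1: a small family of lines.** Let $D$ be the set of slopes in $[-5,5]^{p-1}$ whose entries are multiples of $\varepsilon/n$. In case (b), add the fractions in $[-5,5]$ with denominator at most $4n$. Distinct such fractions differ by at least $1/(16n^2)$. So in both cases a cube of side $\varepsilon/n$ contains $O(1)$ elements of $D$. Define
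$$\mu(\alpha)=\#\{j\in\mathbb Z:\ |j|\le6n,\ \|j\alpha\|\le36\varepsilon\}.$$
For $j\ne0$, the slopes with $\|j\alpha\|\le36\varepsilon$ lie in $O(|j|^{p-1})$ cubes of side $72\varepsilon/|j|$. For $|j|\le 6n$, each such cube contains $O((n/|j|)^{p-1})$ elements of $D$. Summing over $j$ and using $n\varepsilon^{p-1}\ge1$, we get
$$\sum_{\alpha\in D}\mu(\alpha)=O\big((n/\varepsilon)^{p-1}+n^p\big)=O(n^p). \tag{5}$$

For each $\alpha\in D$, choose a maximal set $S_\alpha\subset(\mathbb R/\mathbb Z)^{p-1}$ such that $\|\beta-\beta'-j\alpha\|>\varepsilon$ for all distinct $\beta,\beta'\in S_\alpha$ and all integers $|j|\le2n$. It has the following packing property.

> **(P)** If $j$ ranges over at most $2n+1$ consecutive integers, then at most $\mu(\alpha)$ pairs $(\beta,j)$ with $\beta\in S_\alpha$ place $\beta+j\alpha$ in a given cube of side $\varepsilon$.

Indeed, any two such pairs have the same $\beta$, and the difference of their indices is counted by $\mu(\alpha)$.

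Covering the torus by $\varepsilon^{1-p}$ cubes gives $n\,\#S_\alpha\le\varepsilon^{1-p}\mu(\alpha)$.

An *anchored line* is a pair $(\lambda,z)$ in which $\lambda$ has slope $\alpha\in D$, $z$ is an integer, and $\lambda(z)\in S_\alpha\cup\{0\}$ modulo 1. By (5), there are $O((n/\varepsilon)^{p-1})$ anchored lines up to translation by $\mathbb Z^p$.

**Step 2: one window.** Let $f$ be an $\ell$-arc and let $J=[s,s+4n]\subset[a,b]$ with $s\in\mathbb Z$. We select an anchored line with $z\in J$ that is within $6\varepsilon$ of $f$ on $J$. Any line this close to $f$ has slope of norm at most $2+3\varepsilon/n\le5$.

Start with a line $\lambda^0$ within $\varepsilon$ of $f$ on $J$. In case (a) take the chord, whose error is at most $2n^2/\ell$. In case (b) take the compatible line of Lemma VII.1.

Round the slope of $\lambda^0$ to multiples of $\varepsilon/n$, and round its value at $s+2n$ to multiples of $\varepsilon$. The resulting line $\lambda^1$ is within $3\varepsilon/2$ of $\lambda^0$ on $J$. Let $\alpha$ be its slope.

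By the maximality of $S_\alpha$, applied to $\lambda^1(s+2n)$, a vertical shift of size at most $\varepsilon$ turns $\lambda^1$ into an anchored line $(\lambda^2,z)$ with $z\in J$. We make this choice by a fixed rule that depends only on $(\lambda^1,s)$ and commutes with integer translations. The line $\lambda^2$ is within $4\varepsilon$ of $f$ on $J$.

In case (a), and in case (b) if $\lambda^2$ is compatible, we select $(\lambda^2,z)$ and call it *rounded*.

Otherwise, move linearly from $\lambda^0$ toward $\lambda^2$ and stop at the last compatible line. One of its inequalities is tight, so it passes through a lattice point with abscissa $z\in J$. Now pivot about this point toward the nearest slope in $(\varepsilon/n)\mathbb Z$, and again stop at the last compatible line. This moves the line by at most $2\varepsilon$ on $J$.

If the pivot stops early, the line passes through a second lattice point over $J$, so its slope has denominator at most $4n$. In either event we obtain a compatible anchored line with $\lambda(z)\in\mathbb Z$. We select it and call it *pinned*.

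**Step 3: joining the windows.** Put $s_0=\lceil a\rceil$. For $k=1,2,\dots$, as long as $J_k=[s_{k-1},s_{k-1}+4n]$ lies in $[a,b]$, let $(\lambda_k,z_k)$ be the anchored line selected on $J_k$. Let $s_k$ be the integer in $[s_{k-1}+n,\ s_{k-1}+2n)$ that is congruent to $z_k$ modulo $n$.

Let $r$ be the last index, and put $a'=s_1$ and $b'=s_r$. If $b-a\ge9n$, then $r\ge3$, and both $a'-a$ and $b-b'$ lie in $[1,4n]$. Since $n\le\sqrt\ell/4$, these are the bounds required in Definition VII.1(2).

The interval $[s_k,s_k+2n]$ lies in $J_k\cap J_{k+1}$. Hence $\Delta_k=\lambda_{k+1}-\lambda_k$ satisfies $|\Delta_k|\le12\varepsilon$ there, and consequently
$$|\Delta_k'|\le12\varepsilon/n,\qquad|\Delta_k|\le36\varepsilon\ \text{ on }J_{k+1}. \tag{6}$$
With $\varphi(t)=3t^2-2t^3$, define on $[s_k,s_{k+1}]$
$$\tilde f(s)=\lambda_k(s)+\varphi\Big(\frac{s-s_k}{s_{k+1}-s_k}\Big)\Delta_k(s).$$
At $s_k$ this function has the value and slope of $\lambda_k$, so it is $C^1$. Differentiating gives $|\tilde f'|\le23$ and $|\tilde f''|\le108\varepsilon/n^2\le2^{14}/\ell$.

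In case (a) we have $|\tilde f-f|\le4\varepsilon\le\delta$, so $\tilde f$ shadows $f$.

In case (b), let $j$ be an integer with $[j,j+1]\subset[s_k,s_{k+1}]$. By compatibility, both $\lambda_k$ and $\lambda_{k+1}$ map $[j,j+1]$ into
$$\big[\lfloor\min\{f(j),f(j+1)\}\rfloor,\ \lceil\max\{f(j),f(j+1)\}\rceil\big].$$
So does $\tilde f$, which is pointwise a convex combination of the two. The boxes of column $j$ that meet the graph of $f$ cover this range. The same argument with $\lambda_1$ and $\lambda_r$ treats the two endpoints in columns $a'-1$ and $b'$. Thus $\tilde f$ shadows $f$.

**Step 4: counting.** Take as rails all pieces of $\tilde f$ that arise from any $\ell$-arc, with one representative for each class under translation by $\mathbb Z^p$. A piece is determined by the triple $(\lambda_k,z_k,s_k)$ and the next anchored line $(\lambda_{k+1},z_{k+1})$. Since $s_k-z_k$ is a multiple of $n$ of size at most $4n$, each anchored line occurs in $O(1)$ triples.

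Suppose the next line is rounded. Its line $\lambda^1$ is within $6\varepsilon$ of $f$ on $J_{k+1}$, so $\lambda^1-\lambda_k$ also satisfies (6). Given the triple, this leaves $O(1)$ choices for $\lambda^1$, and the fixed rule determines the rest. There are therefore $O((n/\varepsilon)^{p-1})$ such rails.

Suppose the next line is pinned, so that we are in case (b). Let $\alpha$ be the slope of $\lambda_k$, and put $\beta=\lambda_k(z_k)$ modulo 1 and $j=z_{k+1}-z_k$. Then $|j|\le6n$, and (6) gives $\|\beta+j\alpha\|\le36\varepsilon$.

For fixed $\alpha$ there are $O(\mu(\alpha))$ such pairs $(\beta,j)$. For $\beta=0$ this is the definition of $\mu$, and for $\beta\in S_\alpha$ it follows from $O(1)$ applications of (P). Given the pair, (6) leaves $O(1)$ choices for the slope of $\lambda_{k+1}$ and for its integer value at $z_{k+1}$. By (5), there are $O(n^2)=O(n/\varepsilon)$ such rails. ∎

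### Proof of Lemma VII.3

Constants in this proof depend on $p$ and $A$.

**Step 1: from curves to an MA.** A *stroke* is an injective polynomial curve $\gamma:[0,\tau]\to Y^*$, with $\tau>0$ and $(\dot\gamma,\ddot\gamma)$ nowhere zero, together with a label $\sigma\ne0$ such that $\gamma(\tau)\in Y_\sigma$. Any finite set of strokes with $|\ddot\gamma|\le1$ defines an MA as follows.

Each stroke is a primitive. Its invariant is the image of $t\mapsto(\gamma(t),\dot\gamma(t))$, and its only guard is its final state. This map is an injective immersion of a compact interval, so its inverse is Lipschitz. Thus $\ddot\gamma$ is a Lipschitz function of the state on the invariant. Extending each component by McShane's theorem [16] gives a globally Lipschitz feedback.

Add a stopping primitive with invariant $Y^*\times\{0\}$ and $u=0$. Draw an edge from one stroke to another when the reset of its final state is the initial state of the other. Draw an edge to the stopping primitive when its final velocity is zero. Then repeatedly delete strokes that have no outgoing edge. The conditions of Definition III.1 now hold.

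Consider a chain of strokes through free boxes that starts at rest at the center of the start box and ends at rest on entering the goal box. None of its strokes is deleted. After cutting out any loop between repeated pairs of a box and a stroke, the chain is a solution whose duration is no greater.

The strokes below have $|\ddot\gamma|=O(1)$. Slowing all of them by one constant factor enforces the input bound and preserves all chains. It therefore suffices to construct a fast chain before this rescaling.

**Step 2: the strokes.** Take a rail $g\in\mathcal R_\ell$ and integers $0\le i,i'\le\ell/n$ with $|i-i'|\le1$, not both zero. Traverse the graph $(s,g(s))$ with $\ddot s$ constant and with $\dot s^2$ going from $ni$ to $ni'$. Then $|\ddot s|\le1/2$ and $|g''\dot s^2+g'\ddot s|\le2A$. Also $\dot s$ and $\ddot s$ never vanish together.

Call $s$ a *break point* if some non-constant coordinate of $(s,g(s))$ is an integer there. Since $g$ has degree at most 4 and $|g'|\le A$, each unit interval contains $O(1)$ break points.

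The *fast strokes* are the portions of these motions that run between two break points and lie in a single box. We translate each to $Y^*$, take it with every possible label, and include its images under permutations and reflections of the coordinates. Each rail gives $O(\ell/n)\cdot O(n)=O(\ell)$ fast strokes.

Next mark three points in the relative interior of every facet of the grid, periodically under $\mathbb Z^p$. The *slow strokes* are the rest-to-rest motions $z+\varphi(t)(z'-z)$, $0\le t\le1$, between distinct points of $Y^*$, with every possible label. One of the two points must be marked. The other is marked, or is the center, or is an endpoint of the graph of a rail up to the symmetries of the grid. There are $O(1+\sum_\ell\#\mathcal R_\ell)$ slow strokes, so the total count is as claimed.

**Step 3: running along an arc.** Let $f$ be an $\ell$-arc with graph in $\mathcal P_\delta$ and $b-a>A\sqrt\ell$. Its shadow consists of $r$ rails, where $2\le r\le\ell/n$. Traverse the shadow with $\dot s^2=n\min\{k,r-k\}$ at the $k$-th junction, for $k=0,\dots,r$. A rail with levels $i,i'$ takes time at most $4\sqrt{n/\max\{i,i'\}}$. The total time is therefore $O(\sqrt{nr})=O(\sqrt\ell)$.

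Between consecutive break points the curve stays in one relatively open cell of the grid. By shadowing, each such portion lies in a free box. Choose one such box for each portion, and merge consecutive portions that have the same box. No merge crosses a junction, because the column changes there. We obtain a rest-to-rest chain of fast strokes, which we call the *run* of $f$.

**Step 4: cutting up the reference.** Let $y:[0,T]\to\mathcal P_\delta$ be a reference trajectory. Then $T\ge2$ and $|\dot y(t)|\le\min\{\sqrt{2L},\,T-t\}$. Starting from $t_0=0$ and continuing until $T$ is reached, put
$$w_j=\max\{1,|\dot y(t_j)|\},\qquad t_{j+1}=\min\{T,\ t_j+w_j/4\}.$$
Only the last interval can be shorter than $w_j/4$, and in that case $w_j=1$. Hence
$$\sum_jw_j\le4T+1. \tag{7}$$

If $w_j^2<6$, the path over $[t_j,t_{j+1}]$ has length $O(1)$.

Otherwise, after a symmetry of the grid, $\dot y_1(t_j)=w_j$. Throughout the interval we then have $\dot y_1\ge3w_j/4$ and $|\dot y|\le5w_j/4$. So the path is the graph of a function $f$ of $y_1$, on an interval of length at most $w_j^2$, with $|f'|\le2$. Almost everywhere,
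$$|f_i''|=\frac{|u_i-f_i'u_1|}{\dot y_1^2}\le\frac6{w_j^2}.$$
Let $\ell_j$ be the largest power of two not exceeding $\min\{w_j^2/6,\Lambda\}$. Cut the graph into at most $2w_j^2/\ell_j$ consecutive $\ell_j$-arcs. By (7) and $w_j\le\sqrt{2L}$, the sum of $\sqrt\ell$ over all arcs is at most
$$\sum_j O\big(w_j+w_j^2/\sqrt\Lambda\big)=O\big(T(1+\sqrt{L/\Lambda})\big). \tag{8}$$
We execute, in order, the runs of those arcs that are longer than $A\sqrt\ell$. By Step 3, their total time is of the order (8).

**Step 5: linking the runs.** Consider two consecutive runs, each in its own coordinates. By shadowing, the end of the first lies in a free box $B$ of column $b'$, and the beginning of the second lies in a free box $B'$ of column $a'-1$. The first run ends in column $b'-1$ and the second begins in column $a'$, so the transitions into $B$ and out of $B'$ have non-zero labels.

Both boxes are within $\delta$ of the part of $y$ that goes from abscissa $b'-1$ on the first arc to abscissa $a'+1$ on the second. Let $s$ be the length of that part. Lemma III.1 gives a walk $B=B_1,\dots,B_q=B'$ of facet-adjacent free boxes with $q=O(1+s)$. We may assume $q\ge2$. Indeed, if $B=B'$, we step to a free neighbor and back, and such a neighbor exists by Lemma III.1 applied to all of $y$.

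On each facet crossed by the walk, choose a marked point different from the previous waypoint. On the last facet, also avoid the initial point of the second run. Three marked points per facet make this possible. Slow strokes through these waypoints link the two runs in time $O(1+s)$.

In the same way we link the center of the start box to the first run, and the last run to the goal box. If there are no runs, we link the start directly to the goal. In the final link we switch to the stopping primitive on entering $B_q$.

Each arc contributes $O(\sqrt\ell)$ to the total length of the linked parts, and each interval with $w_j^2<6$ contributes $O(1)$. The number of links exceeds the number of arcs by at most one. By (7) and (8), the whole chain has duration $O(T(1+\sqrt{L/\Lambda}))$. Taking the infimum over reference trajectories completes the proof. ∎
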